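\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\res}{{\rm res}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Optimal Rate of Equilibria Computation\\ for Set-Valued Lur'e Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine how fast equilibria of a set-valued Lur'e system can be computed from the resolvents of its maximal monotone feedback operators, for arbitrary system matrices, passive or not. The best worst-case residual after $N$ steps either decays geometrically or has the exact order $N^{-\theta}$ with a rational $\theta\in[0,1]$. The exponent is given by semidefinite programs attached to the system and to its transpose, and every rational number in $[0,1]$ occurs. When $\theta=0$, the number of steps needed is exponential in the dimension. As an application, for strongly connected loops a dimension-free rate exists if and only if the static gain is passive up to a diagonal scaling.
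\end{abstract}

\section{Introduction}\label{intro}
Linear systems closed by maximal monotone feedback laws describe circuits with diodes, mechanisms with friction and many other nonsmooth phenomena (see, e.g., \cite{BT,CS} and the references therein). The computation of their equilibria was recently taken up by Khanh and Le \cite{KL}. Under passivity assumptions they obtained two weakly convergent algorithms, both built on resolvents of composite operators, and they asked for algorithms that do without such resolvents. Behind this lies a more basic question: for which systems do the resolvents of the individual feedback laws suffice, and how many evaluations are needed? We answer it for the class
\[
({\mathcal L})\quad\left\{\begin{array}{l}
\dot x(t)=-Ax(t)+B\lambda(t),\\
y(t)=Cx(t)+D\lambda(t),\\
\lambda_j(t)\in-\F_j(y_j(t)),\quad j=1,\dots,m.
\end{array}\right.
\]
Here $H$ is a real Hilbert space, $x(t)\in H^{k_0}$, the vectors $y$ and $\lambda$ have blocks $y_j,\lambda_j\in H^{k_j}$, and $\F_j:H^{k_j}\rightrightarrows H^{k_j}$ is maximal monotone. The real matrices $A,B,C,D$ are arbitrary, and they act on tuples of elements of $H$. A nonlinear monotone drift $f$, as in \cite{KL}, is one more feedback law. Finding an equilibrium means solving
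\begin{equation}\label{main}
Ax=B\lambda,\qquad y=Cx+D\lambda,\qquad \lambda_j\in-\F_j(y_j),\quad j=1,\dots,m.
\end{equation}
Any finite system of homogeneous linear equations with scalar coefficients between the inputs and outputs of $\F_1,\dots,\F_m$ can be written in this form. Sums, parallel sums and compositions of monotone operators are particular cases.

For passive couplings, (\ref{main}) is a monotone problem in a product space, to which splitting methods apply (see, e.g., \cite{ACLP,Comb}). Halpern's iteration gives residuals of order $1/N$ for nonexpansive maps \cite{Lieder}, and this is optimal for a single operator \cite{PR}. For nonmonotone problems, convergence of particular schemes is known under semimonotonicity \cite{ADT,ELP} and, for compositions, under gain conditions \cite{QWC}. At the other extreme, fixed points of general Lipschitz maps require exponentially many evaluations \cite{HPV}. To our knowledge, neither the boundary between the tractable and the intractable couplings nor the possible rates were known.

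We attach to each index $j$ the value $\varphi_j(\eta)$ of a semidefinite program whose size does not depend on $H$ or $N$. It is the largest power that the $j$-th feedback law can absorb in a normalized steady state, when every law may violate monotonicity by a relative amount $\eta$. Let $\varphi_j'(\eta)$ be the same quantity for the transposed system, and let $\E_N$ be the best worst-case residual of a method with $N$ steps. Our main result (Theorem \ref{class}) states that, in infinite dimension, either $\E_N$ decays geometrically or
\begin{equation}\label{formula}
\E_N\ \asymp\ \max_{j}\sqrt{\varphi_j(1/N)\,\varphi_j'(1/N)}\ \asymp\ N^{-\theta},\qquad \theta\in\mathbb Q\cap[0,1].
\end{equation}
The upper bound is attained by a deterministic algorithm that uses only the resolvents of the $\F_j$ and linear combinations. The lower bound holds for all randomized methods. Every rational $\theta\in[0,1]$ occurs (Theorem \ref{all}). If $\dim H=d<\infty$, accuracy $\ve$ costs $(c/\ve)^{\Omega(d)}$ steps when $\theta=0$, and $O(d\log(1/\ve))$ steps in all other cases (Theorem \ref{finite}). We also deduce that the basic passivity hypothesis of \cite{KL} is necessary (Corollary \ref{source}).

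Several of our tools are borrowed. Coupled primal and dual matrix inequalities and the elimination lemma come from robust control \cite{GA,Packard,Scherer}, and they were used to design algorithms with linear rates in \cite{LS,MSJI}. Geometric schedules of regularization appear in \cite{AZ}. Lower bounds by chains go back to \cite{NY}, and the idea of flattening a chain near zero against randomized methods is from \cite{WS}. What is new is formula (\ref{formula}), with the algorithm and the coupled pair of chains that prove it.

Section \ref{sec2} fixes the model and collects the known facts that we use. The upper and lower bounds are proved in Section \ref{sec3}. Section \ref{sec4} applies them to passive systems and quasi-variational inequalities. Section \ref{sec5} gives examples with all the possible exponents, and Section \ref{sec6} concludes.

\section{Notation and preliminaries}\label{sec2}
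Let $k=k_1+\dots+k_m$ and $r=2k$. The indices $1,\dots,m$ are called \emph{ports}. An element of $H^k\times H^k$ is written $v=(a,b)$, with blocks $v_j=(a_j,b_j)$. For $\gamma\in\R^m_+$ we put $\|a\|_\gamma^2=\sum_j\gamma_j\|a_j\|^2$. We identify $H^k$ with $\R^k\otimes H$, and for a subspace $W\subset\R^k\times\R^k$ we put $W_H=W\otimes H$. An inequality between quadratic forms that holds for real variables also holds for variables in $H$, by summation over an orthonormal basis. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the constants $c>0$, depend only on the matrices and the block sizes.

By Minty's theorem (see, e.g., \cite{BC}), the formula
\[
T_j=2J_{\F_j}-I,\qquad J_{\F_j}=(I+\F_j)^{-1},
\]
is a bijection between the maximal monotone operators and the nonexpansive maps of $H^{k_j}$. Put $T(a)=(T_j(a_j))_j$. In the variables $a=y-\lambda$ and $b=y+\lambda$, the feedback law reads $b=T(a)$. The \emph{steady-state space} is
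\[
W=\{(y-\lambda,y+\lambda):\ Ax=B\lambda,\ y=Cx+D\lambda\ \text{for some }x\in\R^{k_0}\}.
\]
Thus (\ref{main}) asks for a point $v^*=(a^*,b^*)\in W_H$ with $b^*=T(a^*)$, which we also call an equilibrium. Every subspace of $\R^k\times\R^k$ is a steady-state space: write it as $A_1y=B_1\lambda$ with $2k$ rows, and take $A=[A_1\ 0]$, $B=B_1$, $C=[I\ 0]$, $D=0$. We also need
\[
W'=\{(a',b'):\ \ip{a'}{b}=\ip{b'}{a}\ \text{for all }(a,b)\in W\}.
\]
One has $W''=W$. By the Fredholm alternative, $W'$ is the steady-state space of the transposed system $(A^\top,C^\top,B^\top,D^\top)$.

\begin{definition}
The residual of $a\in H^k$ is $\res(a)={\rm dist}((a,T(a)),W_H)$. An $N$-step method knows $W$, evaluates $T$ at $N$ points and returns a point $a$. Each of these points is a measurable function of the earlier answers and of a random seed. We put
\[
\E_N=\inf_{\text{$N$-step methods}}\ \sup_{\F_1,\dots,\F_m}\ \mathbb E\,\res(a),
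\]
where the supremum is over the maximal monotone operators having an equilibrium with $\|v^*\|\le1$.
\end{definition}

\begin{remark}
The pair $y=(a+T(a))/2$, $\lambda=y-a$ satisfies the feedback law exactly. Moreover,
\[
\res(a)^2\asymp\min_x\big(\|Ax-B\lambda\|^2+\|y-Cx-D\lambda\|^2\big),
\]
because the two sides are nonnegative quadratic forms in $(y,\lambda)$ with the same kernel. Evaluating the $m$ resolvents one after another changes the step count by a factor of at most $m$.
\end{remark}

\begin{definition}
For $\eta\ge0$, let $q_j^\eta(v)=(1+\eta)\|a_j\|^2-\|b_j\|^2$ and $q_\gamma^\eta=\sum_j\gamma_jq_j^\eta$. Put
\begin{gather*}
\K_\eta(W)=\{v\in W_{\ell^2}:\ q_i^\eta(v)\ge0\ \text{for all }i\},\\
\varphi_j(\eta)=\max\{q_j^\eta(v):\ v\in\K_\eta(W),\ \|v\|\le1\}.
\end{gather*}
Define $\varphi'_j$ in the same way from $W'$, and let
\[
\omega(\eta)=\max_j\sqrt{\varphi_j(\eta)\varphi'_j(\eta)}.
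\]
\end{definition}

Note that $q_j^0=-4\ip{y_j}{\lambda_j}$. The numbers $q_j^\eta(v)$ and $\|v\|^2$ are linear in the Gram matrix of the $r$ components of $v$. Hence $\varphi_j(\eta)$ is the value of a semidefinite program, and $\ell^2$ may be replaced by $\R^r$. These numbers are additive under orthogonal sums $v\oplus\tilde v\in W_{\ell^2\oplus\ell^2}\cong W_{\ell^2}$. The functions $\varphi_j,\varphi_j',\omega$ are nondecreasing. They are continuous at $0$ by compactness, and semialgebraic by the Tarski--Seidenberg theorem.

Next we recall two known results.

\begin{proposition}[see, e.g., \cite{BCR,vdD}]\label{sa}
A semialgebraic subset of $(0,1]\times\R^n$ with nonempty fibres contains the graph of a semialgebraic map on $(0,1]$. If $g:(0,1]\to(0,\infty)$ is semialgebraic, then $g(t)/t^\theta$ has a finite positive limit as $t\downarrow0$ for some $\theta\in\mathbb Q$.
\end{proposition}

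\begin{proposition}[\cite{Lieder}]\label{halpern}
Let $\Phi$ be a nonexpansive map of a Hilbert space with a fixed point $\bar z$, and let $z_{t+1}=\frac1{t+2}z_0+\frac{t+1}{t+2}\Phi(z_t)$. Then $\|z_t-\bar z\|\le\|z_0-\bar z\|$ and $\|z_t-\Phi(z_t)\|\le2\|z_0-\bar z\|/(t+1)$.
\end{proposition}

The following alternative is familiar from the theory of diagonal stability \cite{BBP}.

\begin{lemma}\label{alt}
Let $V\subset\R^k\times\R^k$ be a subspace and let $\mathcal J$ be a nonempty set of ports. If no $v\in V_{\ell^2}$ has $q_i^0(v)>0$ for all $i\in\mathcal J$, then $q^0_\gamma\le0$ on $V$ for some nonzero $\gamma\ge0$ supported in $\mathcal J$.
\end{lemma}
\begin{proof}
By additivity, $\{(q_i^0(v))_{i\in\mathcal J}:v\in V_{\ell^2}\}$ is a convex cone. Separate it from the open positive orthant.
\end{proof}

\section{Main results}\label{sec3}
We first construct the algorithm, and then show that it cannot be improved. Nothing is assumed about the matrices.\medskip

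\noindent\textbf{Assumption 1:} The operators $\F_1,\dots,\F_m$ are maximal monotone.\medskip

\noindent\textbf{Assumption 2:} There is an equilibrium $v^*=(a^*,b^*)$ with $\|v^*\|\le1$.\medskip

The bound $1$ is a normalization: replacing it by $R$ multiplies all residual bounds by $R$. The first lemma turns a bound on $\omega$ into weights.

\begin{lemma}\label{weights}
Let $\eta>0$ and $\ve>m\,\omega(\eta)$. There are $\alpha,\beta\in(0,\infty)^m$ such that
\begin{equation}\label{lmi}
q^\eta_\alpha(v)<\|v\|^2\ \text{ on }W\setminus\{0\},\qquad
q^\eta_\beta(v')<\|v'\|^2\ \text{ on }W'\setminus\{0\},\qquad
\ve^2\alpha_j\beta_j>1\ \text{ for all }j.
\end{equation}
\end{lemma}
\begin{proof}
Choose $p_j>\varphi_j(\eta)$ and $p_j'>\varphi'_j(\eta)$ with $m^2p_jp_j'<\ve^2$. The set
\[
Z=\{(q_j^\eta(v))_j:\ v\in W_{\ell^2},\ \|v\|\le1\}
\]
is compact and convex, and it does not meet $\{z\ge0:\sum_jz_j/p_j\ge m\}$. Strict separation gives $\alpha\ge0$ with $\max_{z\in Z}\ip{\alpha}{z}<m\min_j\alpha_jp_j$. The right side is positive since $0\in Z$, and we normalize it to $1$. Then the first inequality in (\ref{lmi}) holds and $\alpha_j\ge1/(mp_j)$. In the same way we obtain $\beta$, with $\beta_j\ge1/(mp_j')$.
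\end{proof}

We use the elimination lemma in the following form (compare \cite{GA,Scherer}).

\begin{lemma}\label{elim}
Let $\Theta(a,b,v)$ be a quadratic form on $\R^n\times\R^n\times W$. Suppose that $\Theta(a,0,0)\ge0$ for all $a$, that $\Theta(0,0,v)<0$ for $v\ne0$, and that $\Theta$ is negative definite on some subspace of dimension $n+\dim W$. Then there is a matrix $K$ with $\Theta(Kb,b,v)\le0$ for all $b$ and $v$.
\end{lemma}
\begin{proof}
The space is the direct sum of $Z=\{0\}\times\{0\}\times W$ and its $\Theta$-orthogonal complement. By Sylvester's law of inertia, the complement contains a negative definite subspace of dimension $n$. Its sum with $Z$ is negative definite and has the form $U\times W$ with $\dim U=n$. Since $U$ contains no $(a,0)$ with $a\neq0$, it is the graph $\{(Kb,b)\}$ of a matrix.
\end{proof}

Given (\ref{lmi}), put $\mu_j=1/\beta_j$ and $\nu_j=\ve^2\alpha_j-\mu_j>0$. On $H^{2k}$ we use the Hilbert norm given by $\|(b,\tilde b)\|_*^2=\|b\|_\mu^2+\|\tilde b\|_\nu^2$.

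\begin{lemma}\label{three}
Let (\ref{lmi}) hold. There are matrices $K_1,K_3\in\R^{k\times k}$ and $K_2\in\R^{2k\times2k}$ with the following property. For all $b,\tilde b\in H^k$ and $v^\circ=(a^\circ,b^\circ)\in W_H$, and with $(a,\tilde a)=K_2(b,\tilde b)$,
\begin{gather}
(1+\eta)\|K_1b-a^\circ\|_\alpha^2\le\|b-b^\circ\|_\alpha^2+\|v^\circ\|^2,\label{k1}\\
{\rm dist}((a,b),W_H)^2+(1+\eta)\|(a-a^\circ,\tilde a-a^\circ)\|_*^2\le\|(b-b^\circ,\tilde b-b^\circ)\|_*^2+\ve^2\|v^\circ\|^2,\label{k2}\\
{\rm dist}((K_3b,b),W_H)^2+(1+\eta)\|K_3b\|_\mu^2\le\|b\|_\mu^2.\label{k3}
\end{gather}
\end{lemma}
\begin{proof}
It suffices to treat $H=\R$. For (\ref{k1}), apply Lemma \ref{elim} to $q_\alpha^\eta((a,b)-v^\circ)-\|v^\circ\|^2$, which is negative definite on the subspace $\{a=a^\circ\}$.

For (\ref{k3}), let $\Theta_3(w)=q^\eta_\mu(w)+{\rm dist}(w,W)^2$. This form is strictly convex in its first block, so the minimizer $a=K_3b$ of $\Theta_3(\cdot,b)$ is linear in $b$. Write the projection of $(a,b)$ onto $W^\perp$ as $(-b',a')$. Then $v'=(a',b')\in W'$ and
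\[
{\rm dist}((a,b),W)^2=\|v'\|^2=\ip{a'}{b}-\ip{b'}{a}.
\]
Optimality gives $b'_j=(1+\eta)\mu_ja_j$. Therefore
\[
\Theta_3(a,b)=2\ip{a'}{b}-\|b\|_\mu^2-\frac{\|b'\|_\beta^2}{1+\eta}-\|v'\|^2\le\frac{q^\eta_\beta(v')}{1+\eta}-\|v'\|^2.
\]
The right side is negative if $v'\ne0$. If $v'=0$, then $\Theta_3(a,b)=-\|b\|_\mu^2$. So $\Theta_3$ is negative definite on the graph of $K_3$, which gives (\ref{k3}).

For (\ref{k2}), apply Lemma \ref{elim} with $n=2k$ to
\[
\Theta\big((a,\tilde a),(b,\tilde b),v^\circ\big)=\Theta_3((a,b)-v^\circ)+q_\nu^\eta((\tilde a,\tilde b)-v^\circ)-\ve^2\|v^\circ\|^2.
\]
The first hypothesis is clear. The second holds because $\mu+\nu=\ve^2\alpha$. The third holds on the subspace $\{a-a^\circ=K_3(b-b^\circ),\ \tilde a=a^\circ\}$.
\end{proof}

Inequality (\ref{k2}) replaces the nonmonotone problem (\ref{main}), up to an error $\ve$, by a contraction that contains two copies of each resolvent.

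\begin{lemma}\label{contr}
Let Assumptions 1, 2 and (\ref{lmi}) hold. For $z=(b,\tilde b)$ and $(a,\tilde a)=K_2z$, put $\Phi(z)=(T(a),T(\tilde a))$. Let $z^*=(b^*,b^*)$. Then $\Phi$ is a $(1+\eta)^{-1/2}$-contraction for $\|\cdot\|_*$, its fixed point $\bar z$ satisfies $\|\bar z-z^*\|_*\le\ve/\sqrt\eta$, and
\begin{equation}\label{cert}
{\rm dist}((a,b),W_H)^2\le2\|z-z^*\|_*\|z-\Phi(z)\|_*+\ve^2,\qquad \|T(a)-b\|_\mu\le\|z-\Phi(z)\|_*.
\end{equation}
\end{lemma}
\begin{proof}
The map $T$ is nonexpansive for every norm $\|\cdot\|_\gamma$. Hence (\ref{k2}) with $v^\circ=0$ gives the contraction property. With $v^\circ=v^*$ it gives
\[
{\rm dist}((a,b),W_H)^2+(1+\eta)\|\Phi(z)-z^*\|_*^2\le\|z-z^*\|_*^2+\ve^2.
\]
Taking $z=\bar z$ bounds $\|\bar z-z^*\|_*$. The first inequality in (\ref{cert}) follows from $s^2-t^2\le2s|s-t|$ for $s,t\ge0$. The second is immediate.
\end{proof}

Suppose now that $\omega(\eta)>0$ for all $\eta>0$, and take $\ve=2m\,\omega(\eta)$. By Proposition \ref{sa}, the weights in (\ref{lmi}) can be chosen as semialgebraic functions of $\eta\in(0,1]$, and each of them is then asymptotic to a multiple of a power of $\eta$. Let $\eta_s=2^{-s}$, and mark the corresponding weights and matrices by a superscript $(s)$. There is $\chi\ge1$ such that each weight $\alpha_j$ or $\beta_j$ changes by a factor in $[1/\chi,\chi]$ between consecutive values of $s$. Fix an integer $p$ with $2^p\ge4\chi$. Then
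\begin{equation}\label{halve}
(1+\eta_s)^{-p2^s}\le\frac1{4\chi}\qquad\text{for all }s\ge0.
\end{equation}

\noindent\textbf{Algorithm 1}: Fix an integer $\ell\ge0$ and set $b=0$.
\begin{enumerate}
\item For $s=0,1,\dots,\ell$, repeat $p2^s$ times: $b\leftarrow T(K_1^{(s)}b)$.
\item Starting from $z_0=(b,b)$, make $2^\ell$ steps of the iteration of Proposition \ref{halpern}, for the map $\Phi$ that belongs to $\eta_\ell$. Let $z$ be the result. Let $b$ and $a$ be the first halves of $z$ and of $K_2^{(\ell)}z$.
\item For $s=\ell,\ell-1,\dots,0$, repeat $p2^s$ times: $h\leftarrow T(a)-b$ and $(a,b)\leftarrow(a+K_3^{(s)}h,\ b+h)$. Return $a$.
\end{enumerate}

\begin{theorem}\label{upper}
Let Assumptions 1, 2 hold, and let $\omega>0$ on $(0,1]$. Algorithm 1 evaluates $T$ at most $(4p+2)2^\ell$ times, and its output satisfies $\res(a)\lesssim\omega(2^{-\ell})$.
\end{theorem}
\begin{proof}
The count is clear. Write $\eta=\eta_\ell$ and $\ve=2m\,\omega(\eta)$.

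In Step 1, (\ref{k1}) shows that one repetition replaces $\Delta=\|b-b^*\|^2_{\alpha^{(s)}}$ by at most $(\Delta+1)/(1+\eta_s)$. Let $\Delta_s$ be its value at the end of stage $s$. Then $\Delta_0\lesssim1$, and (\ref{halve}) gives $\Delta_s\le\Delta_{s-1}/4+2^s$. Hence $\Delta_\ell\lesssim1/\eta$.

In Step 2 we have $\|z_0-z^*\|_*^2=\ve^2\Delta_\ell$, so $\|z_0-\bar z\|_*\lesssim\ve/\sqrt\eta$ by Lemma \ref{contr}. Proposition \ref{halpern} gives $\|z-z^*\|_*\lesssim\ve/\sqrt\eta$ and $\|z-\Phi(z)\|_*\lesssim\ve\sqrt\eta$. By (\ref{cert}), Step 3 starts with
\begin{equation}\label{start}
{\rm dist}((a,b),W_H)\lesssim\ve,\qquad\|T(a)-b\|_{\mu^{(\ell)}}\lesssim\ve\sqrt\eta.
\end{equation}

One repetition in Step 3 increases ${\rm dist}((a,b),W_H)$ by at most $\delta={\rm dist}((K_3^{(s)}h,h),W_H)$. The next value of $T(a)-b$ is $h^+=T(a+K_3^{(s)}h)-T(a)$. By (\ref{k3}),
\begin{equation}\label{tele}
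\delta^2+(1+\eta_s)\|h^+\|^2_{\mu^{(s)}}\le\|h\|^2_{\mu^{(s)}}.
\end{equation}
Let $g_s$ be the value of $\|T(a)-b\|_{\mu^{(s)}}$ at the beginning of stage $s$. From (\ref{tele}) and (\ref{halve}) we get $g_{s-1}\le g_s/2$. Summing (\ref{tele}) over stage $s$ gives $\sum\delta^2\le g_s^2$, and hence $\sum\delta\le\sqrt{p2^s}\,g_s$. The total increase of the distance is therefore at most
\[
\sum_{s=0}^\ell\sqrt{p2^s}\,2^{s-\ell}g_\ell\le2\sqrt{p/\eta}\;g_\ell\lesssim\ve,
\]
by (\ref{start}). At the end we also have $\|T(a)-b\|\lesssim g_0\lesssim\ve$, because $\mu^{(0)}$ does not depend on $\ell$. Thus $\res(a)\le{\rm dist}((a,b),W_H)+\|T(a)-b\|\lesssim\ve$.
\end{proof}

Lemma \ref{contr} also gives logarithmic bounds. Part (ii) below uses the classical cutting-plane approach to fixed points (see, e.g., \cite{HKS}).

\begin{proposition}\label{log}
Let Assumptions 1, 2 hold and let $\omega(0)=0$. For small $\ve>0$, a deterministic method finds a point with $\res(a)\le4\ve$

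(i) in $O(\log(1/\ve))$ steps, if $\omega(\eta)=0$ for some $\eta>0$;

(ii) in $O(d\log(1/\ve))$ steps, if $\dim H=d<\infty$.
\end{proposition}
\begin{proof}
Choose $\eta>0$ with $m\,\omega(\eta)<\ve$, and weights satisfying (\ref{lmi}), as semialgebraic functions of $\ve$. In case (i), take $\eta$ constant. By Proposition \ref{sa} and Lemma \ref{contr}, there is a fixed power $M\geq1$ of $1/\ve$ that bounds $\max_j\beta_j$, $\|z^*\|_*$ and $\|\bar z\|_*$ for small $\ve$. Put $\delta=\ve^2/M$. If $\|z\|_*\le2M$ and $\|z-\Phi(z)\|_*\le\delta$, then (\ref{cert}) gives $\res(a)\le\sqrt7\ve+\ve\le4\ve$. In case (i), the iteration $z\leftarrow\Phi(z)$ started at $0$ finds such a point in $O(\log(1/\ve))$ steps.

In case (ii), put $u=z-\Phi(z)$. Nonexpansiveness gives $\ip{u}{z-\bar z}_*\ge\|u\|_*^2/2$. So if $\|u\|_*>\delta$, the half-space $\{w:\ip{u}{w-z}_*\le0\}$ contains the ball of radius $\delta/2$ about $\bar z$. Start with the ball of radius $2M$ about $0$, always take for $z$ the centroid of the current body, and cut by this half-space. Each cut multiplies the volume by at most $1-1/e$ \cite{Gru}. Hence a suitable $z$ appears within $O(d\log(M/\delta))$ cuts.
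\end{proof}

We turn to lower bounds. Fix $\eta\ge0$ with $\omega(\eta)>0$, and a port $j$ attaining $\omega(\eta)$. Let $(a,b)\in W_{\R^r}$ and $(a',b')\in W'_{\R^r}$ attain $\varphi_j(\eta)$ and $\varphi_j'(\eta)$. Put $\rho_0=(1+\eta)^{-1/2}$. Let $L_i$ be the linear map of $(\R^r)^{k_i}$ that sends $a_i$ to $\rho_0b_i$ and vanishes on $a_i^\perp$, and define $L_i'$ likewise. These maps are well defined and have norm at most $1$. Moreover,
\begin{equation}\label{kappa}
\kappa:=\sqrt{(1-\|L_j\|^2)(1-\|L'_j\|^2)}=\frac{\rho_0^2\,\omega(\eta)}{\|a_j\|\,\|a_j'\|}.
\end{equation}
The hard instances carry the system and its transpose in two orthogonal spaces. They use the unspent power at port $j$ to pass a signal from the first space to the second.

\begin{lemma}\label{couple}
Let $E$ be a Euclidean space, $S:E\to E$ a linear map with $\|S\|\le1$, $\zeta\in E$ a unit vector and $g:E\to\R$ a $1$-Lipschitz function. Put $G=(\R^r\otimes E)\oplus(\R^r\otimes E)$. For $z=(z^1,z^2)\in G^k$, let $\pi z=(a_j^\top\otimes I)z^1_j/\|a_j\|\in E$ and
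\[
\mathcal T_i(z_i)=\Big((L_i\otimes S)z_i^1,\ \ (L_i'\otimes S)^\top z_i^2+\delta_{ij}\,\kappa\,g(\pi z)\frac{a_j'}{\|a'_j\|}\otimes\zeta\Big),
\]
where $\delta_{ij}$ is the Kronecker symbol. Then every $\mathcal T_i$ is nonexpansive. Furthermore, for every unit vector $\xi\in E$ and all $z,w\in G^k$,
\begin{equation}\label{dual}
{\rm dist}((z,w),W_G)\ge\big|\ip{a'\otimes\xi}{w^2}-\ip{b'\otimes\xi}{z^2}\big|.
\end{equation}
\end{lemma}
\begin{proof}
Only $i=j$ needs checking. Suppose that the two parts of the argument change by vectors of norms $s$ and $t$. The squared change of $\mathcal T_j$ is at most $\|L_j\|^2s^2+(\kappa s+\|L_j'\|t)^2$. By the Cauchy--Schwarz inequality, the last square is at most $(1-\|L_j\|^2)s^2+t^2$. For (\ref{dual}), note that the functional on the right has norm at most $1$ and vanishes on $W_G$.
\end{proof}

\begin{theorem}\label{lower}
If $\dim H=\infty$, then $\E_N\ge\frac14\,\omega(1/N)$ for every $N\ge1$.
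\end{theorem}
\begin{proof}
Take $\eta=1/N$. We may assume that $\omega(\eta)>0$. Fix $s\in(0,1)$, and put $\rho=s\rho_0$ and $\xi_0=\sqrt{1-\rho^2}$. Let $E$ have the orthonormal basis $e_0,\dots,e_N$, and define
\[
Se_t=e_{t+1}\ \ (t\le N-2),\qquad Se_{N-1}=\xi_0e_N,\qquad Se_N=\rho e_N,\qquad \xi=\xi_0\sum_{t<N}\rho^te_t+\rho^Ne_N.
\]
Then $\|S\|\le1$, $\|\xi\|=1$ and $\rho S\xi=\xi-\xi_0e_0$. In Lemma \ref{couple}, take $\zeta=e_N$ and $g(x)=\ip{e_N}{x}-\rho^N\|a_j\|$, and set
\[
T^0(z)=s\,\mathcal T(z)+(\xi_0\,b\otimes e_0,\,0).
\]
The blocks of $T^0$ are $s$-Lipschitz, and $T^0(a\otimes\xi,0)=(b\otimes\xi,0)$. This is an equilibrium of norm at most $1$.

Call $(\R^r\otimes e_t)\oplus(\R^r\otimes e_{N-t})$ the \emph{level} $t$ of $G$. If $z$ is supported in the levels below $t$, then $T^0(z)$ is supported in the levels up to $t$. For $w=T^0(z)$, the functional in (\ref{dual}) equals
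\[
-\xi_0\ip{b'\otimes e_0}{z^2}+s\kappa\rho^N\|a_j'\|\,g(\pi z).
\]
Together with (\ref{kappa}), this shows that
\begin{equation}\label{far}
{\rm dist}((z,T^0(z)),W_G)\ge s\rho_0^2\rho^{2N}\omega(\eta)\quad\text{whenever $z$ vanishes at level $N$.}
\end{equation}

It remains to hide the levels from a given method. Use the standard basis of $G$. Let $\tau>0$ be smaller than the absolute values of all nonzero coordinates of $a\otimes\xi$. Let $\psi:\R\to\R$ be the continuous function that vanishes for $|u|\le(1-s)\tau$, equals $u$ for $|u|\ge\tau$, and is affine in between. It is $1/s$-Lipschitz and $|\psi(u)-u|\le\tau$. We apply it coordinatewise. For any linear isometry $U:G\to H$, the map
\[
T^U(x)=U\,T^0(\psi(U^\top x))
\]
has nonexpansive blocks and an equilibrium of norm at most $1$.

We choose $U$ level by level, sending basis vectors to distinct members of a fixed orthonormal sequence in $H$. Let $x^0$ be the first query of the method. Suppose that $U$ is defined below level $t$ and that the random points $x^0,\dots,x^t$ are defined. An orthonormal sequence tends weakly to zero. So we can define $U$ on level $t$ in such a way that, with probability at least $1-\tau$, the level-$t$ coordinates of $U^\top x^0,\dots,U^\top x^t$ all have absolute value at most $(1-s)\tau$. Let $z^t$ be the part of $\psi(U^\top x^t)$ below level $t$. If $t<N$, we answer the query $x^t$ by $UT^0(z^t)$, which is already defined. This determines $x^{t+1}$, and $x^N$ is the output.

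With probability at least $1-(N+1)\tau$, we have $z^t=\psi(U^\top x^t)$ for all $t\le N$. On this event, $x^0,\dots,x^N$ is the true run of the method on the deterministic instance $T^U$, and (\ref{far}) gives
\[
\res(x^N)\ge{\rm dist}\big((U^\top x^N,T^0(z^N)),W_G\big)\ge s\rho_0^2\rho^{2N}\omega(\eta)-\tau\sqrt{k\dim G}.
\]
Letting $\tau\downarrow0$ and then $s\uparrow1$, we obtain $\E_N\ge(1+1/N)^{-N-1}\omega(1/N)\ge\omega(1/N)/4$.
\end{proof}

The next lemma excludes all rates between $1/N$ and geometric decay.

\begin{lemma}\label{gap}
Either $\omega(\eta)\ge c\eta$ for all $\eta>0$, or $\omega(\eta)=0$ for some $\eta>0$.
\end{lemma}
\begin{proof}
Say that $W$ \emph{excites} port $j$ if $v_j\ne0$ for some $v\in\K_0(W)$. In that case $a_j\ne0$, so $\varphi_j(\eta)\ge c\eta$. We may therefore assume that no port is excited by both $W$ and $W'$. In particular, every $j$ has $\varphi_j(0)=0$ or $\varphi'_j(0)=0$. Let $\mathcal I=\{j:\varphi_j(0)=0\}$. By symmetry, it suffices to prove that $\varphi_j(\eta)=0$ for $j\in\mathcal I$ and small $\eta$.

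Taking an orthogonal sum, we find $v^+\in\K_0(W)$ with $q_j^0(v^+)>0$ for all $j\notin\mathcal I$. If $u\in W_{\ell^2}$ has $q_i^0(u)\ge0$ for $i\in\mathcal I$, then $u\oplus tv^+\in\K_0(W)$ for large $t$. Hence, for every such $u$,
\begin{equation}\label{star}
q_i^0(u)=0\ \text{ for all }i\in\mathcal I,\qquad\text{and $W$ excites every port $i$ with }u_i\ne0.
\end{equation}

Suppose that the assertion fails. Then there are $\eta_n\downarrow0$ and points of $\K_{\eta_n}(W)\cap W_{\R^r}$ whose restrictions to $\mathcal I$ have norm $1$. The restrictions of the elements of $W_{\R^r}$ form a closed subspace. Passing to a limit, we obtain $v=(a,b)\in W_{\R^r}$ such that $q_i^0(v)\ge0$ on $\mathcal I$ and the set $\mathcal J=\{i\in\mathcal I:v_i\neq0\}$ is nonempty. Put
\[
V=\{(\tilde a,\tilde b)\in W:\ \tilde b_i=0\ \text{for }i\in\mathcal I\setminus\mathcal J\}.
\]
By (\ref{star}), no element of $V_{\ell^2}$ has $q_i^0>0$ for all $i\in\mathcal J$. Lemma \ref{alt} gives a nonzero $\gamma\ge0$, supported in $\mathcal J$, with $q^0_\gamma\le0$ on $V$. Now $v\in V_{\R^r}$ and $q_\gamma^0(v)=0$, so $v$ lies in the kernel of this semidefinite form. Thus the functional
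\[
(\tilde a,\tilde b)\mapsto\sum_i\gamma_i\big(\ip{a_i}{\tilde a_i}-\ip{b_i}{\tilde b_i}\big)
\]
vanishes on $V_{\R^r}$. On $W_{\R^r}$ it therefore equals $\sum_{i\in\mathcal I\setminus\mathcal J}\ip{a_i'}{\tilde b_i}$ for some vectors $a_i'$. Define $v'_i=(\gamma_ib_i,\gamma_ia_i)$ on $\mathcal J$, $v_i'=(a_i',0)$ on $\mathcal I\setminus\mathcal J$, and $v_i'=0$ elsewhere. Then $v'\in W'_{\R^r}$, and $v'\in\K_0(W')$ by (\ref{star}). A port with $\gamma_i>0$ is now excited by both $W$ and $W'$, a contradiction.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{class}
Let $\dim H=\infty$ and let $A,B,C,D$ be arbitrary. Exactly one of the following holds.

(i) $\omega(\eta)=0$ for some $\eta>0$, and $\E_N\lesssim e^{-cN}$.

(ii) $\omega(\eta)\asymp\eta^\theta$ on $(0,1]$ for a rational $\theta\in[0,1]$, and for all $N\ge1$
\[
\tfrac14\,\omega(1/N)\le\E_N\lesssim\omega(1/N)\asymp N^{-\theta}.
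\]
The upper bounds are attained by deterministic methods, and they hold in every Hilbert space. In particular, $\E_N\to0$ if and only if $\omega(0)=0$.
\end{theorem}
\begin{proof}
Bounded values of $N$ are absorbed by the constants, since $\res(0)\le\sqrt2$. If $\omega$ vanishes at some $\eta>0$, apply Proposition \ref{log}(i). Otherwise Proposition \ref{sa} gives $\omega(\eta)\asymp\eta^\theta$ with $\theta\in\mathbb Q$. Here $\theta\ge0$ because $\omega$ is nondecreasing, and $\theta\le1$ by Lemma \ref{gap}. Theorems \ref{upper} and \ref{lower} give the two bounds. The last assertion follows from the continuity of $\omega$ at $0$.
\end{proof}

The same number $\omega(0)$ governs the dependence on the dimension.

\begin{theorem}\label{finite}
Let $\dim H=d<\infty$, and consider the instances that satisfy Assumptions 1, 2. If $\omega(0)=0$, then for small $\ve$ a residual at most $\ve$ is reached in $O(d\log(1/\ve))$ steps. If $\omega(0)>0$, every $N$-step method that reaches it with probability at least $1/2$ on all these instances satisfies
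\[
N+1\ge\frac12\Big(\frac{\omega(0)}{4\ve}\Big)^{\lfloor d/(4k)\rfloor}.
\]
\end{theorem}
\begin{proof}
The first part is Proposition \ref{log}(ii). For the second, we may assume that $n=\lfloor d/(4k)\rfloor\ge1$. Put $\delta=2\ve/\omega(0)$. By comparison of volumes, the unit ball of $E=\R^n$ contains a $2\delta$-separated set $X$ of at least $(2\delta)^{-n}$ points. For $x\in X$, use Lemma \ref{couple} with $\eta=0$, $S=I$, a fixed $\zeta$, and
\[
g(u)=\|a_j\|\min\big\{\big\|u/\|a_j\|-x\big\|,\ \delta\big\}.
\]
Regard $G$ as a subspace of $H$, and compose $\mathcal T$ with the projection onto it. Since $\mathcal T(a\otimes x,0)=(b\otimes x,0)$, Assumption 2 holds.

Suppose that $\pi z/\|a_j\|$ lies outside the open ball of radius $\delta$ about $x$. Then $\mathcal T(z)$ is the value obtained with the constant function $g=\delta\|a_j\|$. Also $\res(z)\ge\omega(0)\delta=2\ve$, by (\ref{kappa}) and (\ref{dual}) with $\xi=\zeta$. Run the method with this constant $g$. The balls are disjoint, so its $N+1$ points meet at most $N+1$ of them. For every other $x$, the run is unchanged and fails. For $x$ uniform on $X$, the probability of success is thus at most $(N+1)(2\delta)^n$.
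\end{proof}

\section{Applications to passive systems and quasi-variational inequalities}\label{sec4}
In this section and the next, $\dim H=\infty$.

\begin{definition}
The space $W$ is diagonally passive if $q_\gamma^0\le0$ on $W$ for some $\gamma\in(0,\infty)^m$, that is, if $\sum_j\gamma_j\ip{y_j}{\lambda_j}\ge0$ in all steady states. It is irreducible if every nonzero $\gamma\ge0$ with $q^0_\gamma\le0$ on $W$, or on $W'$, has only positive entries.
\end{definition}

If $(A,B,C,D)$ is $P$-passive in the sense of \cite{KL}, then its passivity inequality at $(x,-\lambda)$ shows that $W$ is diagonally passive with $\gamma=(1,\dots,1)$.

\begin{proposition}\label{passive}
Let $\dim W=k$.

(i) If $W$ is diagonally passive, then so is $W'$. In this case $\E_N\asymp1/N$ if $\K_0(W)\ne\{0\}$, and $\E_N$ decays geometrically otherwise.

(ii) If $W$ is irreducible and not diagonally passive, then $\omega(0)>0$.
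\end{proposition}
\begin{proof}
(i) We have $W=\{(Sb,b)\}$ for a matrix $S$ that is nonexpansive for $\|\cdot\|_\gamma$. Then $W'=\{(S^\top b',b')\}$, and $S^\top$ is nonexpansive for the weights $1/\gamma_j$. On $\K_\eta(W)$ one has $\gamma_jq_j^\eta\le q_\gamma^\eta\le\eta\|a\|_\gamma^2$, and similarly for $W'$. Hence $\omega(\eta)\lesssim\eta$.

If $\K_0(W)=\{0\}$, then $\K_\eta(W)=\{0\}$ for small $\eta$ by compactness. If $0\ne v\in\K_0(W)$, then all $q_i^0(v)$ vanish and $v$ lies in the kernel of $q_\gamma^0$ on $W_{\ell^2}$. Thus $(\gamma_ib_i,\gamma_ia_i)_i\in\K_0(W')$, and $\omega(\eta)\ge c\eta$. Theorem \ref{class} applies in both cases.

(ii) By (i), $W'$ is not diagonally passive either. Irreducibility and Lemma \ref{alt} give $\varphi_j(0)>0$ and $\varphi_j'(0)>0$ for all $j$.
\end{proof}

\begin{corollary}\label{gain}
Let $A$ be invertible and let $M=D+CA^{-1}B$. Suppose that the directed graph of the nonzero blocks $M_{ij}$ is strongly connected. Then $\E_N\to0$ if and only if $\Gamma M+M^\top\Gamma$ is positive semidefinite for some $\Gamma={\rm diag}(\gamma_jI_{k_j})$ with all $\gamma_j>0$. In that case $\E_N=O(1/N)$.
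\end{corollary}
\begin{proof}
The spaces $W$ and $W'$ are given by $y=M\lambda$ and $y=M^\top\lambda$. Let $\gamma\ge0$ be nonzero with $\Gamma M+M^\top\Gamma$ positive semidefinite. If $\gamma_j=0$, then the $j$-th diagonal block of this matrix vanishes, so $\gamma_iM_{ij}=0$ for all $i$. Thus no arc leaves the support of $\gamma$, which forces $\gamma>0$. The same holds for $M^\top$. So $W$ is irreducible and Proposition \ref{passive} applies.
\end{proof}

Next we consider the inclusion studied in \cite{KL},
\begin{equation}\label{kl}
0\in f(x)+B(\F^{-1}+D)^{-1}(Cx),
\end{equation}
where $B,C,D$ are matrices, and $f$ and $\F$ are maximal monotone and given by their resolvents.

\begin{corollary}\label{source}
Let $B,C\ne0$. If $D$ is monotone and $C^\top=tB$ for some $t>0$, then $\E_N\asymp1/N$ for (\ref{kl}). In all other cases $\omega(0)>0$, so no dimension-free rate exists.
\end{corollary}
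\begin{proof}
There are two ports, with $\F_1=f$ and $\F_2=\F$. The steady states are $y_1=x$, $\lambda_1=-B\lambda_2$, $y_2=Cx+D\lambda_2$, with $x$ and $\lambda_2$ free. So $\dim W=k$, and
\[
\sum_j\gamma_j\ip{y_j}{\lambda_j}=\ip{x}{(\gamma_2C^\top-\gamma_1B)\lambda_2}+\gamma_2\ip{D\lambda_2}{\lambda_2}.
\]
This form is nonnegative exactly when $\gamma_1B=\gamma_2C^\top$ and $\gamma_2D$ is monotone. A nonzero $\gamma\ge0$ with this property is positive. Passing to $W'$ replaces $(B,C,D)$ by $(C^\top,B^\top,D^\top)$, so $W$ is irreducible. Finally, the states with $\lambda_2=0$ belong to $\K_0(W)$. Apply Proposition \ref{passive}.
\end{proof}

\begin{remark}
(i) Suppose that all we know about $f$ is that $Pf$ is maximal monotone, for a given symmetric positive definite matrix $P$. The substitution $x\mapsto P^{1/2}x$ turns the condition into $C^\top=tPB$ with $D$ monotone. So these requirements in Assumption 1 of \cite{KL} are necessary, up to the scaling of $P$. The qualification condition in Assumption 3 there is not needed. The relaxed Assumption $1'$ of \cite{KL} is consistent with this, because it restricts $f$ further.

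(ii) For $B=C=I$, (\ref{kl}) reads $0\in f(x)+\F(x+Df(x))$ when $f$ is single-valued. With $\F=N_\Omega$, it is the quasi-variational inequality of \cite{KL} with the moving set $\Omega-Df(x)$. For monotone $D$, it is solved at the rate $1/N$ using only $J_f$ and projections onto $\Omega$. Our lower bounds concern general $\F$, and we do not claim them for normal cones.
\end{remark}

\section{Examples}\label{sec5}
By Corollary \ref{gain}, fractional exponents can only come from a singular $A$ or from loops that are not strongly connected. Here is the simplest case.

\begin{example}\label{cascade}
Consider the cascade $\dot x_1\in-\F_1(x_1)$, $\dot x_j\in x_{j-1}-\F_j(x_j)$ for $2\le j\le m$. Its equilibria solve $0\in\F_1\circ\dots\circ\F_m(x_m)$. In a steady state, $q_1^\eta=\eta\|y_1\|^2$ and $q_j^0=4\ip{y_j}{y_{j-1}}$ for $j\ge2$. Taking all $y_j$ equal, we find $\varphi_1\asymp\eta$ and $\varphi_j\asymp1$ for $j\ge2$. Transposition reverses the order of the ports. Hence
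\[
\theta=1\ \text{ for }m=1,\qquad\theta=\tfrac12\ \text{ for }m=2,\qquad\theta=0\ \text{ for }m\ge3.
\]
\end{example}

For $m=2$, convergence of a splitting scheme is proved in \cite[Theorem 3.7]{QWC} when one factor has a Lipschitz inverse. The example gives the optimal residual rate without that assumption. We now show that Theorem \ref{class} lists no superfluous exponent.

\begin{theorem}\label{all}
For every rational $\theta\in[0,1]$, there are matrices $A,B,C,D$ and block sizes with $\E_N\asymp N^{-\theta}$.
\end{theorem}
\begin{proof}
Example \ref{cascade} covers $\theta=0$. Let $\sigma=1-p/n$ with integers $n\ge2$ and $0\le p<n$. It suffices to construct subspaces $W$ with $\theta=\sigma/2$ and with $\theta=(1+\sigma)/2$. Throughout, $0<\eta\le1$.

For $z=(z_0,\dots,z_n)$ and $1\le i<n$, let $g_i=(z_{i-1}+z_{i+1},0)$ and $h_i=(z_{i-1}-z_{i+1},2z_i)$. Collect them into vectors $g$ and $h$, and put
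\[
Pz=(g,h,0),\qquad Qz=(h,g,z_0).
\]
The first of the three groups forms the ports $1,\dots,n-1$, and the other two form port $n$. Then
\begin{equation}\label{geo}
q_i^0(Pz,Qz)=4\big(\ip{z_{i-1}}{z_{i+1}}-\|z_i\|^2\big),\qquad1\le i<n.
\end{equation}
The matrix $Q$ is injective. Let $Q^\dagger$ be its pseudoinverse, $S=PQ^\dagger$ and $Yb=(Q^\dagger b)_p$. With $z=Q^\dagger b$ we have
\begin{equation}\label{defect}
\|b\|^2-\|Sb\|^2=\|b-Qz\|^2+\|z_0\|^2\ge0.
\end{equation}

\emph{Claim.} Let $\|b\|\le1$, $0<t\lesssim1$ and $\|b\|^2-\|Sb\|^2\lesssim t^2$. Suppose that some $w$ satisfies $\|w-(Sb,b)\|\lesssim t$ and $|q_i^0(w)|\lesssim t^2$ for $1\le i<n$. Then $\|Yb\|\lesssim t^\sigma$.

Indeed, put $M_i=t+\max_{l\le i}\|z_l\|$. By (\ref{defect}), $M_0\asymp t$ and $\|w-(Pz,Qz)\|\lesssim t$. Hence $|q_i^0(Pz,Qz)|\lesssim tM_{i+1}$, and (\ref{geo}) gives $M_i^2\lesssim M_{i-1}M_{i+1}$. So $\log M_i$ becomes convex in $i$ after adding a constant multiple of $i^2$. It follows that $M_p\lesssim M_0^\sigma M_n^{1-\sigma}\lesssim t^\sigma$, which proves the claim.

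In both constructions, the ports $1,\dots,n$ carry $(Sb,b)$ with $b$ free, and there is one more port, numbered $0$. In the unit ball of $\K_\eta(W)$, the numbers $q_1^\eta,\dots,q_n^\eta$ are nonnegative and have the sum $\eta\|Sb\|^2-(\|b\|^2-\|Sb\|^2)$. Hence $\varphi_i\le\eta$ for $i\ge1$, and the claim with $t=\sqrt\eta$ gives $\|Yb\|^2\lesssim\eta^\sigma$. This order is attained. Take $b=Qz$ with $z_i=\eta^{(n-i)/(2n)}$. Then $\|b\|\asymp1$, $q_i^0=0$ for $1\le i<n$, $q_n^\eta=\eta(\|h\|^2-1)\ge0$ and $|Yb|^2=\eta^\sigma$.

In the first construction, port $0$ carries $(a_0,b_0)=(Yb,0)$. Then $\varphi_0\asymp\eta^\sigma$. The vector with $a_0'=1$ and all other entries zero belongs to $W'$, so $\varphi_0'\asymp1$. Since all $\varphi_i'\le2$, we get $\omega\asymp\eta^{\sigma/2}$.

In the second construction, port $0$ carries $a_0=(Yb,u_2)$ and $b_0=(u_1,u_2)$, with $u_1,u_2$ free. Again $\varphi_0\asymp\eta^\sigma$. The elements of $W'$ carry $a_0'=(0,u_2')$, $b'_0=(u_1',u_2')$ at port $0$, and $(a',b')$ with $a'=S^\top b'+Y^\top u_1'$ at the other ports. Hence $\varphi_0'\asymp\eta$.

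To bound the other $\varphi_i'$, take $v'$ in the unit ball of $\K_\eta(W')$. Then $\|u_1'\|\le\sqrt\eta$. Put $b=S^\top b'$ and $t^2=\eta+\sqrt\eta\,\|Yb\|$. Expanding $\|a'\|^2$, we obtain
\[
\sum_{i=1}^nq_i^\eta(v')+\big(\|b'\|^2-\|b\|^2\big)\lesssim t^2,\qquad\text{where}\quad
\|b'\|^2-\|b\|^2=\|b'-Sb\|^2+\big(\|b\|^2-\|Sb\|^2\big).
\]
All these terms are nonnegative, so the claim applies with $w=(b',a')$. It gives $t^2\lesssim\sqrt\eta\,t^\sigma$, that is, $t^2\lesssim\eta^{1/(2-\sigma)}\le\eta^\sigma$. Thus $\varphi_i\varphi_i'\lesssim\eta^{1+\sigma}\asymp\varphi_0\varphi_0'$ for $i\ge1$, and $\omega\asymp\eta^{(1+\sigma)/2}$.
\end{proof}

\section{Conclusions}\label{sec6}
We have found the optimal rate for computing equilibria of set-valued Lur'e systems from individual resolvents, for all system matrices. Diagonal passivity at zero frequency is the exact condition for strongly connected loops. In general, a dimension-free rate exists exactly when no port can absorb power both in the system and in its transpose. Our results concern residuals rather than convergence of the iterates, and the constants in the upper bounds depend on the matrices. It remains open how the exponent changes when the feedback laws are known to be subdifferentials, as in Nash games, and whether a similar formula holds when the matrices are replaced by bounded operators.

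\end{document}
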